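# Smaller Distribution-Free Thresholds for the Coverage of Least Squares Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A least squares estimate computed from $N$ observations pays a random cost on the next one. Carè, Garatti and Campi constructed thresholds that cover this cost with probability at least $i/(N+1)$ for every distribution. Their margins depend on leverage, and persist when the number $d$ of parameters is proportional to $N$. We construct thresholds that have the same guarantee for all exchangeable data and are never larger. For scalar outputs, centered Gaussian regressors, an anti-concentration condition and $d\le\kappa N$ with $\kappa<1$, their coverage exceeds the guarantee by only $O(N^{-1/3})$. A second family, also distribution-free but not always smaller, reduces this excess to order $\sqrt d/N$ up to logarithms. Both families use the correlations between residuals. We also show that no fixed monotone inflation by leverage, equal to one at zero leverage, is both distribution-free and asymptotically exact in this regime.**

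## I. INTRODUCTION AND PROBLEM SET-UP

Consider $N\ge2$ observations $\mathsf D^N=(A_1,b_1),\dots,(A_N,b_N)$, with $A_j\in\mathbb R^{n\times d}$ and $b_j\in\mathbb R^n$. Let $\hat x_N$ minimize $\sum_j\|A_jx-b_j\|^2$, taking the solution of minimum norm in case of ties. The residuals, the empirical costs and the cost of a new observation $(A_0,b_0)$ are

$$r_j:=A_j\hat x_N-b_j,\qquad \mathbf q_j:=\|r_j\|^2,\qquad \mathbf q:=\|A_0\hat x_N-b_0\|^2 .$$

The $N+1$ observations are assumed exchangeable. This includes independent sampling from an arbitrary distribution $F$.

*Definition 1 ([1]):* A function $\mathbf c$ of $\mathsf D^N$ alone is a *statistic*, and $\Pr\{\mathbf q\le\mathbf c\}$ is its *mean coverage*. ⋆

Put $S:=\sum_{j=1}^NA_j^TA_j$ and $S_j:=S-A_j^TA_j$. When the inverses exist, let

$$H_{j\ell}:=A_jS^{-1}A_\ell^T,\qquad P_j:=I-H_{jj},\qquad \Gamma_j:=A_jS_j^{-1}A_j^T,\qquad \gamma_j:=\|\Gamma_j\|.$$

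Set $\gamma_j:=\infty$ if $S_j$ is singular. The number $\gamma_j$ measures the leverage of observation $j$, and Woodbury's identity gives $P_j^{-1}=I+\Gamma_j$. Carè, Garatti and Campi introduced the statistics

$$\bar{\mathbf q}_j:=r_j^T(I+6\Gamma_j)r_j\quad\text{if }\gamma_j<\tfrac16,$$

$$\tilde{\mathbf q}_j:=r_j^T\Big[\big(I+(4+2\gamma_j)\Gamma_j\big)^{-1}-\tfrac12H_{jj}\Big]^{-1}r_j\quad\text{if }\gamma_j<\tfrac1{\sqrt2},$$

each equal to $+\infty$ otherwise. (To recover the expressions in [1], split $r_j$ along the range of $A_j$ and its orthogonal complement, and apply Woodbury's identity.) Throughout, the subscript $(i)$ selects the $i$-th smallest of $N$ values.

*Theorem 1 ([1, Theorems 2 and 3]; see also [2]):* For i.i.d. observations and $i=1,\dots,N$, one has $\tilde{\mathbf q}_{(i)}\le\bar{\mathbf q}_{(i)}$, and both statistics have mean coverage at least $i/(N+1)$. ⋆

These thresholds are accurate when leverages are small. With Gaussian regressors and $d/N\to\kappa\in(0,1)$, however, they over-cover by a fixed amount. For $\kappa>\sqrt2-1$ they are infinite with probability tending to one.

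A natural alternative is the leave-one-out cost [3], [4],

$$\mathbf p_j:=\|\rho_j\|^2,\qquad \rho_j:=(I+\Gamma_j)r_j ,$$

which is the cost of observation $j$ at the estimate computed without it. Used without correction, it can fail badly.

*Example 1:* Let $N$ be odd, let all $A_j=1$, and let $b_0,\dots,b_N$ be a random ordering of equally many values $+1$ and $-1$. Then $\mathbf q=(1+1/N)^2$, whereas $\mathbf p_{(i)}=1$ for $i\le(N+1)/2$. These $\mathbf p_{(i)}$ have mean coverage zero. ⋆

This paper shows that the correction needed by the $\mathbf p_j$ can be read from the sample, and can be small even when all leverages are large. It also shows that the corrected costs can be combined with leverage-based thresholds by taking the minimum, with no loss in the guarantee.

### A. Matrix notations

For matrices, $\|\cdot\|$ is the spectral norm. The symbols $\preceq$ and $\prec$ denote the semidefinite order and its strict version.

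### B. Bibliographic remarks

The closest work is [1] and its journal version [2]. To our knowledge, the $\tilde{\mathbf q}_{(i)}$ are the smallest published closed-form thresholds for this problem.

Full conformal prediction [5] and the jackknife+ [6], [7] produce sets that depend on the new regressor $A_0$, so they are not statistics in the sense of Definition 1. Split methods, including leverage-weighted ones [8], withhold data from the estimate. Stable conformal prediction [9], [10] requires a stability bound for the algorithm. Leave-one-out intervals are known to be asymptotically valid in high dimension under stability or model assumptions [11], [12]. Here validity holds for every $N$ and every distribution, and a model is used only to measure conservatism.

Our proofs borrow three ideas:

- Ranking $N+1$ symmetric scores is the principle behind [5] and [2].
- Penalized leave-one-out costs serve as scores in [2]. Our $\mathbf u_j$ is a retuned form of that construction.
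- Setting aside the few observations that determine a maximum is the support argument of the scenario approach [13].

The new ingredients are the capped score (10), Lemma 2, and the construction proving Theorem 4.

### C. Structure of the paper

Section II states the distribution-free results. Section III evaluates their conservatism in regression with many parameters. All proofs are in Section IV.

## II. MAIN RESULT

### A. Main Theorem

Fix $\lambda\in\{1,2\}$ before seeing the data. For $\gamma_j<\infty$, put $M_j:=I+(2+\lambda+\gamma_j)\Gamma_j$. Define

$$\mathbf u_j:=\begin{cases}r_j^T\big(M_j^{-1}-H_{jj}/\lambda\big)^{-1}r_j&\text{if }\gamma_j<\infty\text{ and }M_j^{-1}\succ H_{jj}/\lambda,\\+\infty&\text{otherwise.}\end{cases}$$

The *coherence* of the sample is

$$\mu:=\max_{j\ne\ell}\big\|P_j^{-1/2}H_{j\ell}P_\ell^{-1/2}\big\|,$$

with $\mu:=1$ if some $\gamma_j=\infty$. It depends only on the $A_j$. It is the largest correlation that two residuals would have under white noise.

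For integers $m\ge1$, let

$$\delta_{j,m}:=3\mu+(5+2\gamma_j)\sqrt{n/m},\qquad 
\mathbf v^m_j:=\begin{cases}\mathbf p_j/(1-\delta_{j,m})^2&\text{if }\delta_{j,m}<1,\\+\infty&\text{otherwise.}\end{cases}$$

The new thresholds are

$$\mathbf c_i:=\min\Big\{\mathbf u_{(i)},\ \min_{1\le m\le N+1-i}\mathbf v^m_{(i+m-1)}\Big\}.\tag{1}$$

*Theorem 2:* For exchangeable observations, any $n$ and $d$, and either value of $\lambda$,

$$\Pr\{\mathbf q\le\mathbf c_i\}\ge\frac i{N+1},\qquad i=1,\dots,N.$$

For every sample, $\mathbf c_i\le\bar{\mathbf q}_{(i)}$. If $\lambda=2$, then also $\mathbf c_i\le\tilde{\mathbf q}_{(i)}$. ⋆

*Remark 1 (the two terms):* The first term of (1) gives the comparison with Theorem 1. The second approaches a leave-one-out quantile when $\mu$ is small, the $\gamma_j$ are bounded and $n\ll m\ll N$. It is therefore useful for large $N$. The minimum is taken after seeing the data, and no union bound is paid for it. ⋆

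### B. Two-sided bounds

If the comparison with Theorem 1 is not required, the correction can be reduced, and the coverage can also be bounded from above. Given numbers $\epsilon_j\in[0,\infty]$, define

$$\mathbf p_j^\uparrow:=\Big(\frac{1+\epsilon_j^2}{1-\epsilon_j}\Big)^2\mathbf p_j,\qquad \mathbf p_j^\downarrow:=(1-\epsilon_j)^2\,\mathbf p_j\qquad\text{if }\epsilon_j<1,$$

and $\mathbf p_j^\uparrow:=\infty$, $\mathbf p_j^\downarrow:=0$ otherwise.

*Theorem 3:* Make one of the following choices in advance:

- (a) $\epsilon_j=\sqrt{1+\gamma_j}\,\mu/(1-\mu)$, read as $\infty$ if $\mu\ge1$, and $w=2$;
- (b) $\epsilon_j=(1+\gamma_j)\sqrt{n/m}$ and $w=m-1$, for a fixed integer $m\ge1$.

Then, for exchangeable observations and $i=1,\dots,N$,

$$\Pr\{\mathbf q\le\mathbf p^\uparrow_{(i)}\}\ge\frac{i-w}{N+1},\qquad \Pr\{\mathbf q<\mathbf p^\downarrow_{(i)}\}\le\frac{i+w}{N+1}.$$

⋆

*Remark 2 (size of the correction):* In Example 1, $\mu=\gamma_j=1/(N-1)$, and choice (a) multiplies $\mathbf p_j$ by $1+2\mu+O(\mu^2)$. The example requires the factor $(1+1/N)^2$, so under exchangeability this first-order term cannot be lowered. Choice (b) is intended for designs whose coherence is not small. ⋆

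### C. The limit of margins based on leverage

For $n=1$, each of $\bar{\mathbf q}_j$, $\tilde{\mathbf q}_j$ and $\mathbf u_j$ has the form

$$\mathbf q_j^\psi:=\psi(\gamma_j)\,\mathbf q_j,$$

where $\psi:[0,\infty]\to[1,\infty]$ is nondecreasing, satisfies $\psi(0)=1$, and does not depend on $N$ or $d$. We use the convention $\infty\cdot0=\infty$ and call such a $\psi$ a *leverage rule*.

*Theorem 4:* Let $\psi$ be a leverage rule with $\psi(g)<(1+2g)^2$ for some $g\in(0,\infty)$. For all sufficiently large $N$ and every $i$ with $N/2\le i\le N$, there is a distribution $F$, with $n=d=1$, for which i.i.d. observations give

$$\Pr\{\mathbf q\le\mathbf q^\psi_{(i)}\}<\frac i{N+1}.$$

⋆

*Remark 3 (the optimal constant):* Write $\psi(\gamma)=1+c\gamma+O(\gamma^2)$. Then $c=6$ for $\bar{\mathbf q}_j$, $c=9/2$ for $\tilde{\mathbf q}_j$, and $c=4$ for $\mathbf u_j$ with $\lambda=1$. By Theorems 2 and 4, the smallest constant of a distribution-free leverage rule is exactly $4$, even for i.i.d. data. ⋆

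## III. EXAMPLE: REGRESSION WITH MANY PARAMETERS

*Theorem 5:* Let the observations be i.i.d., with $n=1$ and $d\le\kappa N$ for some $\kappa<1$. Assume that:

- $A_0$ is centered Gaussian with nonsingular covariance;
- for every $x$, the variable $\log\big((A_0x-b_0)^2\big)$ has a density bounded by $L$.

Then there is $C=C(\kappa,L)$ such that

$$0\le\Pr\{\mathbf q\le\mathbf c_i\}-\frac i{N+1}\le CN^{-1/3},\qquad 1\le i\le N,$$

and, with choice (a) in Theorem 3,

$$0\le\Pr\{\mathbf q\le\mathbf p^\uparrow_{(i+2)}\}-\frac i{N+1}\le C\,\frac{\sqrt{(d+\log N)\log N}}{N},\qquad 1\le i\le N-2.$$

⋆

No linear relation between $b_0$ and $A_0$ is assumed. We do not claim that these rates are optimal.

### A. Numerical comparison

Let $b_j$ be a linear function of $A_j$ plus independent standard normal noise. The density condition then holds with an absolute constant $L$. Let $d/N\to\kappa\in(0,1)$ and $i/N\to\alpha\in(0,1)$, and let $G$ be the $\chi^2_1$ distribution function.

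Each $\gamma_j$ is distributed as a ratio $\chi^2_d/\chi^2_{N-d}$ of independent variables. Hence the $\gamma_j$ tend to $\gamma:=\kappa/(1-\kappa)$ in probability, uniformly in $j$. The residual vector is spherically symmetric with squared norm $\chi^2_{N-d}$, so $\mathbf q_{(i)}\to(1-\kappa)G^{-1}(\alpha)$ in probability. Given the regressors, $\mathbf q$ is distributed as $(1+A_0S^{-1}A_0^T)\chi_1^2$, and the prefactor tends to $1/(1-\kappa)$.

A leverage rule that is continuous at $\gamma$ therefore has limiting mean coverage

$$G\big((1-\kappa)^2\psi(\gamma)G^{-1}(\alpha)\big).$$

By Theorem 4, every distribution-free leverage rule is at least $(1+2\gamma)^2$ everywhere. Its mean coverage is thus asymptotically at least $G\big((1+\kappa)^2G^{-1}(\alpha)\big)>\alpha$. For $\alpha=0.9$, the limits are as follows.

| Statistic | $\kappa=0.1$ | $\kappa=0.3$ | $\kappa=0.5$ |
|---|---|---|---|
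| $\bar{\mathbf q}_{(i)}$ | 0.944 | 1 | 1 |
| $\tilde{\mathbf q}_{(i)}$ | 0.938 | 0.994 | 1 |
| Lower bound for distribution-free leverage rules | 0.930 | 0.968 | 0.986 |
| $\mathbf c_i$ and $\mathbf p^\uparrow_{(i+2)}$ | 0.900 | 0.900 | 0.900 |

## IV. PROOFS

Put $k:=N+1-i$. For any numbers $t_1,\dots,t_N$, the inequality $\mathbf q\le t_{(i)}$ holds exactly when at least $k$ of them are $\ge\mathbf q$.

Fix the $N+1$ observations and a symmetric statistic $\mathbf c$. Call an index *uncovered* if $\mathbf q>\mathbf c$ when that observation is treated as new and the other $N$ form the sample. By exchangeability,

$$\Pr\{\mathbf q>\mathbf c\}=\frac{\mathbb E[\text{number of uncovered indices}]}{N+1}.\tag{2}$$

The same identity holds for the event $\mathbf q<\mathbf c$ and the corresponding count.

A superscript $+$ marks quantities computed from all $N+1$ observations. In particular $S_0^+=S$. If $\gamma_\ell<\infty$, then $S_\ell^+\succeq S_\ell$, and so

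$$\Gamma_\ell^+\preceq\Gamma_\ell,\qquad I\preceq(P_\ell^+)^{-1}\preceq(1+\gamma_\ell)I.\tag{3}$$

### A. Adding one observation

*Lemma 1:* Let $S\succ0$. Put $z:=\hat x^+-\hat x_N$ and $B_\ell:=H^+_{\ell0}(P_0^+)^{-1/2}$. For $j,\ell\in\{1,\dots,N\}$,

$$\|\rho_0^+\|^2=\mathbf q,\qquad z^TSz=(r_0^+)^T\Gamma_0^+r_0^+,\qquad r_\ell^+=r_\ell+A_\ell z=r_\ell-H^+_{\ell0}\rho_0^+,\tag{4}$$

$$H_{\ell j}=H^+_{\ell j}+B_\ell B_j^T,\qquad \sum_{\ell=1}^NB_\ell^TB_\ell\preceq I.\tag{5}$$

In particular, $\|B_\ell\|\le1$, and at most $m-1$ indices satisfy $\|B_\ell\|>\sqrt{n/m}$.

If $\gamma_\ell<\infty$, then $\theta_\ell:=\|(P_\ell^+)^{-1}B_\ell\|$ satisfies $\theta_\ell\le(1+\gamma_\ell)\|B_\ell\|$ and

$$\big|\,\|\rho_\ell^+\|-\sqrt{\mathbf p_\ell}\,\big|\le\theta_\ell^2\sqrt{\mathbf p_\ell}+\theta_\ell\sqrt{\mathbf q}.\tag{6}$$

⋆

*Proof:* Subtracting the two systems of normal equations gives $Sz=-A_0^Tr_0^+$. Hence

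$$A_0\hat x_N-b_0=r_0^+-A_0z=(I+\Gamma_0^+)r_0^+=\rho_0^+,$$

and $S^+z=-A_0^T\rho_0^+$. These relations give (4).

The first part of (5) is Woodbury's identity for $S=S^+-A_0^TA_0$. The block matrix $H^+$ is an orthogonal projector, so $\sum_{\ell\ge1}H^+_{0\ell}H^+_{\ell0}=H^+_{00}P_0^+$. Thus $\sum B_\ell^TB_\ell=H_{00}^+\preceq I$. Taking traces gives $\sum\|B_\ell\|^2\le n$, which proves the count.

The bound on $\theta_\ell$ follows from (3). By (4) and (5),

$$P_\ell^+\rho_\ell^+=r_\ell^+=(P_\ell^+-B_\ell B_\ell^T)\rho_\ell-B_\ell(P_0^+)^{1/2}\rho_0^+ .$$

Therefore

$$\rho_\ell^+-\rho_\ell=-(P_\ell^+)^{-1}B_\ell\big(B_\ell^T\rho_\ell+(P_0^+)^{1/2}\rho_0^+\big).$$

Since $\|B_\ell\|\le\theta_\ell$ and $P_0^+\preceq I$, (6) follows. ∎

The next lemma shows that the coherence of the enlarged sample remains visible after deleting any observation other than the two that attain it.

*Lemma 2:* Suppose that $\mu<1$ and that $\mu^+$ is attained at a pair of indices $j,\ell\ge1$. Then $\mu^+\le\mu/(1-\mu)$. ⋆

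*Proof:* Since $\mu<1$, all leverages in both samples are finite. Choose $y,y'\in\mathbb R^n$ with

$$y^TP_j^+y=y'^TP_\ell^+y'=1,\qquad y^TH^+_{j\ell}y'=\mu^+.$$

Put $s:=\|B_j^Ty\|$ and $t:=\|B_\ell^Ty'\|$. By the definition of $\mu^+$, both are at most $\mu^+$. By (5), $y^TP_jy=1-s^2$ and $y'^TP_\ell y'=1-t^2$, so $s,t<1$. Again by (5),

$$\mu^+-st\le y^TH_{j\ell}y'\le\mu\sqrt{(1-s^2)(1-t^2)}\le\mu(1-st).$$

Thus $\mu^+\le\mu+(1-\mu)st<1$. Using $st\le(\mu^+)^2$, we get $\mu^+(1-\mu^+)\le\mu\big(1-(\mu^+)^2\big)$. Dividing by $1-\mu^+$ gives $\mu^+\le\mu(1+\mu^+)$, which is the claim. ∎

### B. Proof of Theorem 2

*Comparison with Theorem 1.* The matrices $M_j$ and $H_{jj}=\Gamma_j(I+\Gamma_j)^{-1}$ are functions of $\Gamma_j$, so they can be compared through the eigenvalues $g\in[0,\gamma_j]$ of $\Gamma_j$.

Let $\lambda=2$ and $\gamma_j<1/\sqrt2$. Then

$$M_j^{-1}-\tfrac12H_{jj}\succeq\big(I+(4+2\gamma_j)\Gamma_j\big)^{-1}-\tfrac12H_{jj}\succ0 .$$

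The last inequality need only be checked at $g=\gamma_j$, where it reads $(2\gamma_j^2-1)(\gamma_j+2)<0$. Hence $\mathbf u_j\le\tilde{\mathbf q}_j$. The pointwise inequality $\tilde{\mathbf q}_j\le\bar{\mathbf q}_j$ is proved in [1, Section IV].

Let $\lambda=1$ and $\gamma_j<1/6$. To obtain $\mathbf u_j\le\bar{\mathbf q}_j$, it suffices to show

$$\frac1{1+19g/6}-\frac g{1+g}\ge\frac1{1+6g},\qquad 0\le g\le\tfrac16.$$

This follows from $\frac{17}6(1+g)-(1+\frac{19}6g)(1+6g)\ge0$. The left side of this last inequality is concave and equals $11/6$ and $1/4$ at the endpoints.

*Two properties of $\mathbf u_\ell$.* Suppose $\mathbf u_\ell<\infty$. Then $\gamma_\ell<1$, since otherwise $\|M_\ell H_{\ell\ell}\|\ge5/2>\lambda$. Hence

$$M_\ell\preceq6I.\tag{7}$$

Moreover, $M_\ell^{-1}\succ H_{\ell\ell}/\lambda$ is equivalent to $\lambda S\succ A_\ell^TM_\ell A_\ell$. Maximizing a concave quadratic and applying Woodbury's identity gives

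$$\mathbf u_\ell=\max_{y\in\mathbb R^d}\Big\{\big\|M_\ell^{1/2}(r_\ell+A_\ell y)\big\|^2-\lambda y^TSy\Big\}.\tag{8}$$

*The score.* For each $j\in\{0,\dots,N\}$ with $S_j^+\succ0$, define

$$\sigma_j:=\Big(\|\rho_j^+\|^2+\lambda(r_j^+)^T\Gamma_j^+r_j^+\Big)^{1/2},\qquad \eta_j:=\max_{0\le\ell\le N,\ \ell\ne j}\|H^+_{j\ell}\|,\tag{9}$$

$$s_j:=\min\big\{\sigma_j,\ (1+3\eta_j)\|\rho_j^+\|\big\}.\tag{10}$$

Relabeling the observations relabels the scores. In the next two claims, $\ell\ge1$, the scores $s_0$ and $s_\ell$ are defined, and $s_0\le s_\ell$.

*Claim 1: $\mathbf q\le\mathbf u_\ell$.*

We may assume $\mathbf u_\ell<\infty$. By (3),

$$(I+\Gamma_\ell^+)^2+\lambda\Gamma_\ell^+\preceq I+(2+\lambda+\gamma_\ell)\Gamma_\ell^+\preceq M_\ell .$$

Hence $s_0\le\sigma_\ell\le\|M_\ell^{1/2}r_\ell^+\|$.

If $s_0=\sigma_0$, then (4) turns this into

$$\mathbf q+\lambda z^TSz\le\|M_\ell^{1/2}(r_\ell+A_\ell z)\|^2,$$

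and (8) with $y=z$ proves the claim. Otherwise, (4) and (7) give

$$(1+3\eta_0)\sqrt{\mathbf q}\le\|M_\ell^{1/2}r_\ell\|+\sqrt6\,\eta_0\sqrt{\mathbf q}.$$

Then $\mathbf q\le\|M_\ell^{1/2}r_\ell\|^2$, and (8) with $y=0$ proves the claim.

*Claim 2: if $\|B_\ell\|\le t:=\sqrt{n/m}$, then $\mathbf q\le\mathbf v_\ell^m$.*

We may assume $\delta_{\ell,m}<1$. Since $P_j\preceq I$, we have $\|H_{\ell j}\|\le\mu$ for $j\notin\{0,\ell\}$. By (5), $\|H^+_{\ell j}\|\le\mu+t$ for these $j$. Also $\|H^+_{\ell0}\|\le\|B_\ell\|\le t$. Thus $\eta_\ell\le\mu+t$.

Put $\xi:=3(\mu+t)$ and $\zeta:=(1+\gamma_\ell)t$, so that $\delta_{\ell,m}=\xi+2\zeta$ and $\theta_\ell\le\zeta$. We have $\sqrt{\mathbf q}\le s_0\le s_\ell\le(1+\xi)\|\rho_\ell^+\|$. Together with (6), this gives

$$(1-\xi)\sqrt{\mathbf q}\le\|\rho_\ell^+\|\le(1+\zeta^2)\sqrt{\mathbf p_\ell}+\zeta\sqrt{\mathbf q}.$$

As $(1-\xi-2\zeta)(1+\zeta^2)\le1-\xi-\zeta$, we obtain $(1-\delta_{\ell,m})\sqrt{\mathbf q}\le\sqrt{\mathbf p_\ell}$, which proves the claim.

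*Counting.* Suppose that at least $k+1$ indices are uncovered for $\mathbf c_i$. Each of them faces a finite threshold, so its matrix $S_j^+$ is nonsingular and its score is defined. Relabel so that $0$ is an uncovered index of smallest score. At least $k$ indices $\ell\ge1$ then satisfy $s_0\le s_\ell$.

Claim 1 gives $\mathbf q\le\mathbf u_{(i)}$. For each $m\le k$, Lemma 1 shows that Claim 2 applies to at least $k-m+1$ of these indices, so $\mathbf q\le\mathbf v^m_{(i+m-1)}$. Hence $\mathbf q\le\mathbf c_i$, although $0$ is uncovered.

This contradiction shows that at most $k$ indices are uncovered, and (2) completes the proof. ∎

### C. Proof of Theorem 3

Let $S\succ0$. Call $\ell\ge1$ *controlled* if $\epsilon_\ell\ge1$ or $\theta_\ell\le\epsilon_\ell$. For such an index, (6) and the conventions for $\epsilon_\ell\ge1$ give

$$\|\rho_\ell^+\|\ge\sqrt{\mathbf q}\ \Rightarrow\ \mathbf q\le\mathbf p_\ell^\uparrow,\qquad \|\rho_\ell^+\|\le\sqrt{\mathbf q}\ \Rightarrow\ \mathbf q\ge\mathbf p_\ell^\downarrow.\tag{11}$$

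Let $U$ be the set of indices uncovered for $\mathbf p^\uparrow_{(i)}$, and suppose $|U|\ge k+w+1$. For each $j\in U$, the sample without $j$ has some $\epsilon_\ell<1$. Hence $S_j^+\succ0$ and $\rho_j^+$ is defined. In case (a), that sample also has coherence below $1$, so $\mu^+$ is given by its defining maximum.

In case (a), remove from $U$ the members of one pair attaining $\mu^+$. Relabel so that $0$ minimizes $\|\rho_j^+\|$ over what remains of $U$. By (3) and Lemma 2,

$$\theta_\ell\le\sqrt{1+\gamma_\ell}\,\mu^+\le\epsilon_\ell,\qquad \ell\ge1,$$

so every index is controlled.

In case (b), relabel so that $0$ minimizes $\|\rho_j^+\|$ over $U$. By Lemma 1, all but at most $m-1$ indices are controlled.

In both cases, at least $k$ controlled indices satisfy $\|\rho_\ell^+\|\ge\sqrt{\mathbf q}$. By (11), $\mathbf q\le\mathbf p^\uparrow_{(i)}$, which contradicts $0\in U$. So $|U|\le k+w$, and (2) gives the first inequality.

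For the second, let $U$ consist of the indices for which $\mathbf q<\mathbf p^\downarrow_{(i)}$. Each corresponding sample again has some $\epsilon_\ell<1$. If $|U|\ge i+w+1$, repeat the argument with $0$ maximizing $\|\rho_j^+\|$. This produces $i$ indices with $\mathbf p_\ell^\downarrow\le\mathbf q$, a contradiction. Hence $|U|\le i+w$. ∎

### D. Proof of Theorem 4

*The distribution.* Choose $g'\in(0,g)$ with $\psi(g)<(1+2g')^2$, and put

$$t_1:=\max\Big\{1,\frac{\psi(g)}{(1+g')^2}\Big\},\qquad t_2:=\frac{(1+2g')^2}{(1+g')^2},\qquad R:=\frac{(g+g')N}8 .$$

Then $t_1<t_2<4$. Let $F$ give probability $N^{-4}$ to each of the two *rare* observations $(\sqrt R,\pm\sqrt R)$. Conditionally on not being rare, an observation is:

- an *anchor* $(1,0)$, with probability $1/4$;
- *high*, with probability $\pi:=(k-1)/(N-1)$, equal to $(0,\sqrt{RY})$ with $Y$ uniform on $(4\psi(g),5\psi(g))$;
- *low*, with probability $3/4-\pi$, equal to $(0,\sqrt{RY})$ with $Y$ uniform on $(t_1,t_2)$.

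These are valid probabilities for $N\ge3$, because $k-1\le N/2$. Call high and low observations *flat*. Their values $Y$ are almost surely distinct.

Let $a$ be the number of anchors among the $N+1$ observations. Let $E$ be the event that at most two observations are rare, $a\le N/3$, and $\gamma:=R/a\in[g',g]$. A union bound and Hoeffding's inequality give $\Pr(E^c)=O(N^{-9})$, uniformly in $i$. For large $N$, there are at least $k$ flat observations on $E$.

*The thresholds.* Work on $E$, leave out an observation that is not an anchor, and measure costs in units of $R$. We have $|\hat x_N|\le1$, and for large $N$ the thresholds $\mathbf q^\psi_\ell$ behave as follows.

- An anchor has $\gamma_\ell\le1/(a-1)\le g$, so its threshold is at most $\psi(g)/R<1$.
- A flat observation has threshold $Y$, which is also its cost at every $x$.
- A rare observation has $\gamma_\ell\le g$ and threshold at most $\psi(g)$. If the sample contains no rare observation of the opposite sign, its empirical cost is at most $(1+\gamma)^{-2}$, so its threshold is at most $t_1$.

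*The count.* An index is uncovered exactly when at most $k-1$ thresholds reach its cost. If the $N+1$ observations contain no opposite rare pair, the $k$ largest flat observations are therefore uncovered.

Suppose they contain such a pair, and let $Z$ be the number of high observations. If $Z\ge k$, the $k$ largest high observations are uncovered.

If $Z\le k-1$, a left-out rare observation has cost $(1+2\gamma)^2/(1+\gamma)^2\ge t_2$, which only high thresholds reach. Both rare observations are thus uncovered. So are all $Z$ high observations. So are the $k-2$ largest flat observations when $k\ge2$, since only larger flat observations and the two rare ones can reach their costs. The count is at least $2+\max\{Z,k-2\}\ge k$, and it is at least $k+1$ if $Z=k-1$.

*The expectation.* For large $N$, the probability of exactly two rare observations, of opposite signs, is at least $N^{-6}/2$. Given this event, $Z$ is binomial with parameters $N-1$ and $\pi$. Its mean $k-1$ is an integer and hence a mode, so this value has probability at least $1/N$.

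The expected number of uncovered indices is therefore at least

$$k+\tfrac12N^{-7}-(k+1)\Pr(E^c)\ \ge\ k+\tfrac12N^{-7}-O(N^{-8}).$$

This exceeds $k$ for large $N$, and (2) concludes the proof. ∎

### E. Proof of Theorem 5

The lower bounds are Theorems 2 and 3. For the upper bounds we may take $N$ large. Constants $C$ depend only on $\kappa$ and $L$ and may change between occurrences. Put $\beta:=\sqrt{(d+\log N)\log N}/N$, and note that $\beta=O(\sqrt{\log N/N})$.

By rotational invariance, $H$ is a uniformly distributed projector of rank $d$ in $\mathbb R^N$. Thus $\gamma_j=H_{jj}/(1-H_{jj})$ is distributed as a ratio of independent $\chi^2_d$ and $\chi^2_{N-d}$ variables. By [14, Lemma 1], each of the events $\chi^2_\nu>2\nu+3t$ and $\chi^2_\nu<\nu-2\sqrt{\nu t}$ has probability at most $e^{-t}$. Taking $t=2\log N$ gives, with probability $1-O(1/N)$,

$$\max_j\gamma_j\le C(d+\log N)/N\le C .$$

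Given $H_{jj}$, the vector $(H_{j\ell})_{\ell\ne j}$ is uniform on a sphere in $\mathbb R^{N-1}$ of squared radius $H_{jj}(1-H_{jj})\le\gamma_j$. A coordinate of a uniform unit vector in $\mathbb R^{N-1}$ exceeds $t$ in modulus with probability at most $2e^{-(N-1)t^2/2}$. Take $t^2=6\log N/(N-1)$ and a union bound over pairs. With probability $1-O(1/N)$, we then have

$$\max_j\gamma_j\le C,\qquad \mu\le C\beta,\qquad \max_j\epsilon_j\le C\beta,$$

where $\epsilon_j$ is as in choice (a).

Let $m:=\lceil N^{2/3}\rceil$. If $i+m-1>N$, the first upper bound is trivial. Otherwise, on the event just described,

$$\mathbf c_i\le\mathbf v^m_{(i+m-1)}\le e^{CN^{-1/3}}\,\mathbf p^\downarrow_{(i+m-1)}.\tag{12}$$

On the same event, for $i\le N-2$,

$$\mathbf p^\uparrow_{(i+2)}\le e^{C\beta}\,\mathbf p^\downarrow_{(i+2)}.\tag{13}$$

Given $\mathsf D^N$, the variable $\log\mathbf q$ has a density bounded by $L$. Theorem 3 therefore implies, for every rank $i'$ and every fixed $t\ge0$,

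$$\Pr\{\mathbf q\le e^t\,\mathbf p^\downarrow_{(i')}\}\le\frac{i'+2}{N+1}+Lt.$$

Apply this to (12) and (13), and add the exceptional probability $O(1/N)$. Both upper bounds follow. ∎
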